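# On the Relationship between Network Size and Computational Complexity for Radial Basis Functions: Training Is NP-Hard under Any Polynomial Overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyogi and Girosi bounded the generalization error of Gaussian Radial Basis Function networks, assuming that the empirical risk can be minimized. They asked whether approximate minimization is NP-hard, and whether a network can be grown to nearly minimal size. We show that no polynomial excess of nodes makes the problem tractable. For every $\eta>0$ it is NP-hard, under randomized reductions, to distinguish two kinds of data sets with $l$ examples in dimension at most $l^\eta$. In the first, a network with $l^\eta$ nodes fits exactly. In the second, no network with $l^{1/2-\eta}$ nodes does appreciably better than the zero function, whatever its real coefficients, centers and widths. The same holds for threshold, logistic and ReLU networks with one hidden layer of any size, when the total amplitude of the nodes replaces their number. For amplitude the exponent $1/2$ is optimal.

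## 1 Introduction

A learner who fits a network to examples uses three resources: nodes, data and time. The relation between the first two is well understood. Niyogi and Girosi [30] considered targets that are superpositions of Gaussians in $k$ variables. They proved that the $n$-node network which best fits $l$ examples, subject to a bound on its coefficients, has with probability $1-\delta$ a generalization error

$$O\left(\frac1n\right)+O\left(\left[\frac{nk\ln(nl)-\ln\delta}{l}\right]^{1/2}\right). \tag{1}$$

Time does not appear in this bound. In their section 5.2 the authors suggest that even approximate minimization of the empirical risk may be NP-hard. They also propose growing a network one node at a time, in the hope of stopping near the smallest adequate size.

Since the work of Judd [20] and of Blum and Rivest [5], many training problems have been proved NP-hard. In most of these results the learner is confined to a network about as small as the one that fits the data. In practice one simply takes a larger network, and Blum and Rivest already observed that a richer architecture can be easier to train. With one Gaussian per example, training is just the solution of a linear system [28], although nothing has then been compressed. The question of interest lies between these extremes.

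*Suppose that a small network fits the data perfectly. If we allow ourselves polynomially more nodes, with arbitrary parameters, can we efficiently find a network that fits at all?*

We prove that we cannot, unless NP = RP. Negative answers of this strength were known under cryptographic and average-case assumptions [8, 23, 25]. We know of no earlier one that rests on NP-hardness, for any of the usual networks with a linear output layer. The difficulty is cancellation. Many nodes with huge coefficients may fit the data although no single node is informative, so a solution of the underlying combinatorial problem cannot be read off from one node. Our proof treats the network as a whole, as a matrix of low rank and exponential size.

Sections 2 and 3 set up the problem and section 4 states the results. Section 5 discusses their scope and their relation to earlier work. Section 6 shows what can be done efficiently, and section 7 concludes. The proofs of the main results are in the appendices.

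## 2 Definitions and Statement of the Problem

### 2.1 The Expected and the Empirical Risk

A data set is a list $D_l=\{(\mathbf x_i,y_i)\}_{i=1}^l$ in $R^k\times R$. We write $E$ for expectation under a distribution of examples and $\hat E$ for the average over $D_l$. The expected and empirical risks of a function $f$ are

$$I[f]=E[(y-f(\mathbf x))^2],\qquad I_{\rm emp}[f]=\hat E[(y-f(\mathbf x))^2].$$

We say that $f$ *interpolates* the data if $I_{\rm emp}[f]=0$, and that it *misclassifies* an example if $yf(\mathbf x)\le0$. In the main theorem the inputs lie in the cube $\{\pm1\}^k$ and the labels are $\pm1$. The zero function then has risk 1.

### 2.2 Size and Amplitude

A *monotone unit* is a function $\phi(\mathbf w\cdot\mathbf x+\theta)$ with $\phi$ monotone. Threshold, logistic and ReLU units are examples. On the cube so is every radial unit with a monotone profile, because $|\mathbf x-\mathbf t|^2$ is an affine function of $\mathbf x$ there.

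A network $f=\sum_{i=1}^n\beta_ig_i$ of such units has $n$ nodes, and its *amplitude* is

$$\sum_{i=1}^n|\beta_i|\max_{\mathbf x\in\{\pm1\}^k}|g_i(\mathbf x)|.$$

The coefficients may have either sign. For threshold, logistic and Gaussian units the amplitude is at most $\sum_i|\beta_i|$, however large the inner parameters are.

### 2.3 Efficient Algorithms

Algorithms are randomized Turing machines that succeed with probability at least $2/3$. They output networks with rational parameters written in binary, so the risk of an output can be evaluated to high precision in polynomial time. Our assumption is NP $\ne$ RP, which is equivalent to NP $\not\subseteq$ BPP.

The main reduction starts from the NP-complete problem of deciding whether a system $\Phi$ of quadratic equations over the field $\mathbb F_2$ has a solution [11].

## 3 Stating the Problem for Radial Basis Functions

Let $G(\mathbf x)=e^{-|\mathbf x|^2/2}$. With the bound on the coefficients normalized to 1, the classes studied in [30] are

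$$\mathcal F=\{\lambda*G:\ |\lambda|(R^k)\le1\},\qquad H_n=\Big\{\sum_{i=1}^n\beta_iG(\mathbf x-\mathbf t_i):\ \sum_i|\beta_i|\le1\Big\},$$

where $\lambda$ is a signed measure. We write $H=\bigcup_nH_n$.

A *unit-width network* has the form of an element of $H_n$, with no bound on the coefficients. A *Gaussian network* is, more generally, any function

$$f(\mathbf x)=\sum_{i=1}^n\beta_i\exp\Big(-\sum_{p=1}^k\frac{(x_p-t_{ip})^2}{2\sigma_{ip}^2}\Big) \tag{2}$$

with real coefficients and centers and positive widths.

We consider two problems. In the first, the data come from a unit-width network with $s$ nodes, and the learner may return any Gaussian network. In the second, the target lies in $H$, and the learner may use any number of nodes but must stay in $H$, as the estimator in (1) does.

## 4 Main Result

**Theorem 4.1** *For every $0<\eta<1/2$ there is a randomized polynomial-time algorithm that turns a system $\Phi$ into a data set $D_l$ in $\{\pm1\}^k\times\{\pm1\}$, with $k^3\le l^\eta$, having the following properties.*

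*If $\Phi$ is solvable, the data are always interpolated by a unit-width network with at most $k^2$ nodes. They are also interpolated by a threshold network, a logistic network and a ReLU network, each with at most $k^3$ nodes and amplitude at most $k^3$.*

*If $\Phi$ is not solvable, then with probability at least $0.99$ all of the following hold:*

*(a) every Gaussian network with at most $l^{1/2-\eta}$ nodes has $I_{\rm emp}\ge1-1/k$;*

*(b) every such network misclassifies at least $\sqrt l$ examples;*

*(c) every network of monotone units with amplitude at most $l^{1/2-\eta}$, and any number of nodes, has $I_{\rm emp}\ge1-1/k$.*

**Corollary 4.2** *Unless NP = RP, there is no constant $C\ge1$ for which any of the following exists.*

1. *A polynomial-time algorithm which, given $s$ and data with labels $\pm1$ interpolated by a unit-width network with $s$ nodes, returns a Gaussian network with at most $(sk)^Cl^{1/2-1/C}$ nodes and $I_{\rm emp}\le1-2/k$.*
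2. *A learner running in time $(sk)^C$ which, for every distribution of noiseless examples with labels $\pm1$ produced by a unit-width network with $s$ nodes, returns a Gaussian network with $I\le1-2/k$.*
3. *An algorithm as in 1 for threshold, logistic or ReLU networks, where $s$ bounds both the size and the amplitude of the interpolant, and the bound on the output applies only to its amplitude.*

The second problem of section 3 is hard already for targets with two nodes.

**Theorem 4.3** *It is NP-hard to distinguish data sets interpolated by an element of $H_2$ from data sets on which every $f\in\mathcal F$ has $I_{\rm emp}[f]\ge k^{-52}$. The labels here are explicit real numbers, computable to any precision in polynomial time. Consequently, unless NP = RP, no polynomial-time learner with outputs in $H$ has generalization error at most $k^Cl^{-1/C}$, for a constant $C$, under all distributions whose regression function lies in $H_2$.*

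In particular, the guarantee (1) cannot be met by an efficient learner that stays in the classes $H_n$.

**Proof:** Theorem 4.1 and Corollary 4.2 are proved in appendix D, using appendices B and C. Theorem 4.3 is proved in appendix E. □

## 5 Remarks

### 5.1 Observations on the Main Result

- Since $\eta$ is arbitrary, the allowed number of nodes can exceed any fixed power of the dimension and of the size of the target. The gap in risk is also nearly as large as possible: zero against almost the risk of the zero function.

- Parts (a) and (b) place no bound on the magnitude or precision of the parameters. Part (c) places no bound on the number of nodes.

- The Gaussian interpolant in Theorem 4.1 has large coefficients, with polynomially many digits before the point. Statement 6.1 below shows that, unless NP = RP, no fixed polynomial in $k$ could bound them. The other three interpolants have polynomially bounded coefficients.

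- The reduction hides each label between two halves of the input. A solution of $\Phi$ recovers it with a short sum of parities. If there is no solution, no function of one half is appreciably correlated with any function of the other, even when the label is known. The PCP theorem is not used.

### 5.2 Extensions

- The proof of (a) and (b) covers every sum of $n$ products of functions of single coordinates. It therefore also applies to sparse polynomials and to the completion of tensors of high order and low rank.

- We do not know the exact exponent for the number of nodes. Theorem 4.1 gives $1/2$, and interpolation shows that it cannot exceed 1.

- We have not treated threshold or ReLU networks of unbounded amplitude, nor Gaussians with non-diagonal covariance.

### 5.3 Connections with Other Results

- Approximate training with little or no excess of nodes is known to be hard for several activations [4, 14, 32]. Theorem 4.3 is in that tradition. Khot and Saket [21] proved that an intersection of two halfspaces is hard to learn by any function of a constant number of halfspaces.

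- NP-hardness that survives every polynomial enlargement was proved for automata by Pitt and Warmuth [31], and for unions and intersections of halfspaces by Alekhnovich et al. [2]. The latter is the closest result on networks that we know. Its output gate is an OR or an AND, so nodes cannot cancel.

- The results of [8, 23, 25] hold for arbitrary hypotheses, under stronger assumptions. Applebaum, Barak and Xiao [3] identified serious obstacles to deriving such statements from NP-hardness. We avoid those obstacles by using the form of the hypothesis. Under special input distributions efficient learning can be possible; see [9] for a recent example.

- Hiding a bit so that any solution of an NP problem reveals it is the idea of witness encryption [12]. Secret sharing and witness encryption were connected to the NP-hardness of learning by Hirahara [19] and by Goldberg and Kabanets [15]. Koch, Strassle and Tan [24] reduced coding problems to the learning of decision trees. Our distribution also resembles the hidden matching problem [13].

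- We claim no novelty for Lemma B.1. Rank gaps of this type are due to Khot and Saket [22] and to Guruswami, Ren and Tang [17], and the proof given here uses the flat extension argument of Curto and Fialkow [7]. Lemma C.2 adapts Forster's argument [10], and Lemma C.3 uses the low communication complexity of threshold gates [29]. The change of basis in Lemma C.1 is a regularized form of Maronna's estimator of scatter [27]. Our contributions are the distribution in appendix D and the inequality of Lemma C.1.

## 6 Implications of the Theorem in Practice

### 6.1 Growing a Network

By Corollary 4.2, no efficient growing scheme can be guaranteed to stop within a polynomial of the minimal number of nodes. What can be guaranteed depends on the coefficients of the target, as in the classical method of potential functions [1].

**Statement 6.1** *Suppose the data are interpolated by $f_0=\lambda*G$ with $|\lambda|(R^k)\le M$. Start from $f=0$, and repeatedly add $rG(\mathbf x-\mathbf x_i)$, where $r=y_i-f(\mathbf x_i)$ is a residual of largest absolute value. One of the first $n$ networks has $I_{\rm emp}\le M^2/n$.*

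**Proof:** In the reproducing kernel Hilbert space of $G$, the translates of $G$ have norm 1, so $\|f_0\|^2\le M^2$. Each step lowers $\|f_0-f\|^2$ by $r^2$. Hence $r^2\le M^2/n$ at one of the first $n$ steps. □

Thus the solvable instances of Theorem 4.3 become easy to fit once the learner may leave $H$. Theorem 4.1 says that there is no comparable remedy in general.

### 6.2 The Exponent 1/2 Is Optimal for Amplitude

Arbitrary labels can be memorized with amplitude about $\sqrt l$. Related bounds appear in [6].

**Statement 6.2** *Given any labels $\pm1$ on $l$ distinct points of the cube, one can find in randomized polynomial time an interpolating threshold network of amplitude $O(\sqrt l\,(k\ln 2l)^{1/4})$.*

**Proof:** Put $\bar{\mathbf x}_i=(\mathbf x_i,1)/\sqrt{k+1}$. For a standard Gaussian vector $\mathbf w$,

$$E[\operatorname{sgn}(\mathbf w\cdot\bar{\mathbf x}_i)\operatorname{sgn}(\mathbf w\cdot\bar{\mathbf x}_{i'})]=\frac2\pi\arcsin(\bar{\mathbf x}_i\cdot\bar{\mathbf x}_{i'})=\sum_{m\text{ odd}}c_m(\bar{\mathbf x}_i\cdot\bar{\mathbf x}_{i'})^m,$$

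with $c_m>0$ of order $m^{-3/2}$. Each matrix of $m$-th powers is positive semidefinite. For $i\ne i'$ we have $|\bar{\mathbf x}_i\cdot\bar{\mathbf x}_{i'}|\le1-2/(k+1)$. So when $m\ge k\ln2l$ the off-diagonal entries are at most $1/(2l)$ in absolute value, and the eigenvalues are at least $1/2$. The whole sum therefore has least eigenvalue $\mu=\Omega((k\ln2l)^{-1/2})$.

Draw $n$ vectors $\mathbf w$ and let $F$ be the resulting $l\times n$ matrix of signs. For polynomially large $n$, Hoeffding's inequality gives $FF^\top\succeq(n\mu/2)\,\mathrm{Id}$ with high probability. The least-norm solution of $F\beta=y$ then satisfies $\sum|\beta_i|\le\sqrt n\,|\beta|\le\sqrt{2l/\mu}$. □

When the dimension is small compared with $l$, an efficient learner therefore cannot improve on memorization by any fixed power of $l$, even if a network of amplitude $l^\eta$ fits exactly.

## 7 Conclusion

Bounds such as (1) say how many nodes and examples suffice for a learner with unlimited time. We have shown that an efficient learner cannot in general match them, and that polynomially many extra nodes do not make a small network learnable by Gaussian networks. Both conclusions need only NP $\ne$ RP. A guarantee of efficient training must therefore use more than the number of nodes of the target, for instance the size of its coefficients or the distribution of the inputs.

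## A Notations

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$: the Euclidean norm and inner product, taken entrywise for real matrices.
- $\|g\|=(E|g|^2)^{1/2}$, for a scalar or vector valued function $g$.
- $X\bullet Y=\sum_{p,q}X_{pq}Y_{pq}\in\mathbb F_2$, for matrices over $\mathbb F_2$.
- $U^\perp$: the orthogonal complement of $U$ for the pairing $\bullet$, so that $U^{\perp\perp}=U$.
- $e_1$: the first coordinate vector.
- $\Sigma_n$: the functions $\sum_{i=1}^n\prod_{p=1}^k(a_{ip}+b_{ip}x_p)$ on the cube, with real parameters. Every function of one variable in $\{\pm1\}$ is affine, so $\Sigma_n$ contains all networks (2) with at most $n$ nodes.

## B A Useful Gap for Matrix Rank

**Lemma B.1** *Fix an integer $R\ge1$. From a system $\Phi$ in $m$ unknowns one can compute in polynomial time an integer $h>m$ and a basis of a subspace $U\subset\mathbb F_2^{h\times h}$ such that:*

1. *if $\Phi$ is solvable, then $\xi\xi^\top\in U$ for some vector $\xi$ with $\xi_1=1$;*
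2. *otherwise every nonzero element of $U$ has rank greater than $R$.*

**Proof:** We work in $\mathbb F_2[z_1,\dots,z_m]$ modulo the relations $z_a^2=z_a$. Let $\mathcal A_i$ be the span of the monomials $z_S=\prod_{a\in S}z_a$ with $|S|\le i$, and put $h=\dim\mathcal A_{2R}$. Consider the linear functionals $L$ on $\mathcal A_{4R}$ such that

$$L(qp)=0\quad\text{for every equation }q=0\text{ of }\Phi\text{ and every }p\in\mathcal A_{4R-2}.$$

Let $U$ consist of the matrices of the bilinear forms $(p,p')\mapsto L(pp')$ on $\mathcal A_{2R}$, in the monomial basis with the constant first. A basis of $U$ is found by linear algebra. Evaluation at a solution of $\Phi$ is such a functional, which proves part 1.

For part 2, suppose that $L$ gives a nonzero matrix of rank at most $R$. We construct a solution of $\Phi$.

Let $z_S$ be a monomial of least degree $e$ with $L(z_S)\ne0$. Take the rows $z_J$ and the columns $z_{S\setminus J'}$, where $J,J'\subset S$ have $\lfloor e/2\rfloor$ elements. By the minimality of $e$ they form an identity matrix. Hence $e\le\binom e{\lfloor e/2\rfloor}\le R$.

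Let $r_i$ be the rank of the form restricted to $\mathcal A_i$. We now have $1\le r_R\le\dots\le r_{2R}\le R$, so $r_i=r_{i+1}$ for some $i$ with $R\le i<2R$. Let $Q$ be the quotient of $\mathcal A_{i+1}$ by the radical of the form on $\mathcal A_{i+1}$. It is a nonzero space of dimension $r_{i+1}$, with a nondegenerate symmetric form $(\cdot,\cdot)$. The image of $\mathcal A_i$ in $Q$ has dimension at least $r_i$, so it is all of $Q$.

For $p\in\mathcal A_i$ set $Z_a[p]=[z_ap]$. For all $p,p'\in\mathcal A_i$,

$$([z_ap],[p'])=L(z_app')=([p],[z_ap']).$$

This shows that $Z_a$ is a well defined self-adjoint operator on $Q$. Therefore

$$(Z_aZ_b[p],[p'])=([z_bp],[z_ap'])=L(z_az_bpp').$$

It follows that the $Z_a$ commute and that $Z_a^2=Z_a$. For each equation of $\Phi$ we also get $(q(Z)[p],[p'])=L(qpp')=0$, because $pp'\in\mathcal A_{4R-2}$. Hence $q(Z)=0$.

Commuting idempotents on a nonzero space have a common eigenvector. Its eigenvalues solve $\Phi$. □

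## C Three Useful Inequalities

Split the coordinates of the cube into two nonempty groups, and write $\mathbf x=(\mathbf a,\mathbf b)$. We call a distribution of $(\mathbf x,y)$ **$\gamma$-mixing** if $y$ is uniform on $\{\pm1\}$, each of $\mathbf a$ and $\mathbf b$ is uniform given either value of $y$, and

$$\big|E[g(\mathbf a)g'(\mathbf b)\mid y]-E[g]\,E[g']\big|\le\gamma\|g\|\|g'\|$$

for all real functions $g,g'$. Summing over coordinates and using the Cauchy–Schwarz inequality, we obtain for vector valued functions

$$\big|E[y\langle g(\mathbf a),g'(\mathbf b)\rangle]\big|\le\gamma\|g\|\|g'\|, \tag{3}$$

$$E\langle g(\mathbf a),g'(\mathbf b)\rangle\ge\langle Eg,Eg'\rangle-\gamma\|g\|\|g'\|. \tag{4}$$

Throughout this appendix the distribution is $\gamma$-mixing. Every $f\in\Sigma_n$ can be written

$$f(\mathbf x)=\langle u(\mathbf a),v(\mathbf b)\rangle,\qquad u(\mathbf a),v(\mathbf b)\in R^n. \tag{5}$$

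We cannot apply (3) directly, since $u$ and $v$ may be arbitrarily large. The first lemma finds a basis in which both are usually of moderate size.

**Lemma C.1** *Let $0<\epsilon<1$, $K=\sqrt n/\epsilon$ and $\gamma\le\epsilon^2/n$. Every function of the form (5) satisfies*

$$E\min\{(y-f)^2,(K+1)^2\}\ge1-14\epsilon.$$

**Proof:** Call the left side $\Lambda$. We may assume $\Lambda\le1$. Put $\kappa=\epsilon/n$, and choose $\zeta>0$ so small that $\zeta\max_{\mathbf b}|v(\mathbf b)|^2\le\kappa K^2/2$.

On positive definite matrices $S$, consider

$$E\ln(1+u^\top Su)+\zeta\operatorname{tr}S-\kappa\ln\det S.$$

This tends to infinity when an eigenvalue of $S$ tends to zero or to infinity, so it has a minimizer. There its gradient vanishes:

$$E\,\frac{uu^\top}{1+u^\top Su}+\zeta\,\mathrm{Id}=\kappa S^{-1}.$$

Set $u'=S^{1/2}u$, $v'=S^{-1/2}v$ and $\tilde u=u'/\sqrt{1+|u'|^2}$. Then $f=\langle u',v'\rangle$ and

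$$E[\tilde u\tilde u^\top]=\kappa\,\mathrm{Id}-\zeta S. \tag{6}$$

Taking traces gives $E|\tilde u|^2\le\epsilon$. Since $|u'|>1$ implies $|\tilde u|^2>1/2$, we have $P(|u'|>1)\le2\epsilon$.

Next we bound $\pi=P(|v'|>K)$. Let $\tilde v=v'/|v'|$ when $|v'|>K$, and $\tilde v=0$ otherwise. In the first case

$$\zeta\,\tilde v^\top S\tilde v=\zeta|v|^2/|v'|^2\le\kappa/2.$$

Apply (4) to the matrices $\tilde u\tilde u^\top$ and $\tilde v\tilde v^\top$, whose norms are at most 1. With (6) this gives

$$E\langle\tilde u,\tilde v\rangle^2\ge\pi\kappa/2-\gamma.$$

On the other hand, at every point

$$K|\langle\tilde u,\tilde v\rangle|\le\min\{|f|,K\}\le1+\min\{|y-f|,K+1\},$$

so $K^2E\langle\tilde u,\tilde v\rangle^2\le(1+\sqrt\Lambda)^2\le4$. Therefore

$$\pi\le\frac8{\kappa K^2}+\frac{2\gamma}\kappa\le10\epsilon.$$

Let $\mathcal G$ be the event that $|u'|\le1$ and $|v'|\le K$. It has probability at least $1-12\epsilon$. On $\mathcal G$ we have $|f|\le K$, so the truncated loss equals $(y-f)^2$, which is at least $1-2yf$. Inequality (3), applied to $u'1_{|u'|\le1}$ and $v'1_{|v'|\le K}$, gives $E[yf1_{\mathcal G}]\le\gamma K\le\epsilon$. Hence $\Lambda\ge1-12\epsilon-2\epsilon$. □

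**Lemma C.2** *Suppose that $\gamma\le1/(4n)$ and that $\mathbf a$ takes at least $n$ values. Every function of the form (5) satisfies $P(yf\le0)\ge1/(4n)$.*

**Proof:** We use Forster's theorem [10]. It states that for a finite family of at least $n$ vectors in $R^n$, any $n$ of which are independent, there is an invertible matrix $S$ such that the unit vectors $\tilde u=Su/|Su|$ have average $\tilde u\tilde u^\top$ equal to $\mathrm{Id}/n$.

Perturb $u$ and $v$ so that the theorem applies and $v$ never vanishes, without changing the sign of any nonzero value of $f$. Let $\tilde v$ be the unit vector along $(S^{-1})^\top v$, and put $z=\langle\tilde u,\tilde v\rangle\in[-1,1]$. By (4), $E|z|\ge Ez^2\ge1/n-\gamma$. By (3), $E[yz]\le\gamma$. Thus

$$P(yf\le0)\ge P(yz<0)\ge\tfrac12E[|z|-yz]\ge\frac1{2n}-\gamma\ge\frac1{4n}.\qquad\square$$

**Lemma C.3** *Every halfspace $J=\{\mathbf x:\mathbf w\cdot\mathbf x>\theta\}$ satisfies $|E[y1_J]|\le k\gamma$.*

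**Proof:** Membership in $J$ has the form $\alpha(\mathbf a)>\alpha'(\mathbf b)$. The two sides together take at most $2^k$ values, so we may replace them by integers with $k$ binary digits, preserving their order. Then $1_J$ is the sum over $i\le k$ of the indicators that the first $i-1$ digits agree and that the $i$-th digits are 1 and 0 respectively.

Each indicator is an inner product $\langle g(\mathbf a),g'(\mathbf b)\rangle$. Here each factor is the coordinate vector indexed by its own first $i-1$ digits if its $i$-th digit is as required, and is zero otherwise. Apply (3) to each of the $k$ terms. □

## D Proof of the Main Theorem

We first define a distribution of examples and treat the solvable case. We then show that the distribution is mixing in the unsolvable case, and pass from expected to empirical risks.

### D.1 Drawing the examples

Let $R=\lceil10/\eta\rceil$, and obtain $U$ and $h$ from Lemma B.1. By adding unused unknowns we may assume that $h$ exceeds any required constant depending on $\eta$. Put

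$$j=\lceil\log_2h\rceil,\qquad T=2^j,\qquad l=h^R.$$

One example is drawn as follows. All choices are uniform and independent, and arithmetic is over $\mathbb F_2$.

1. Choose a bit $c$ and a matrix $A\in\mathbb F_2^{j\times h}$. For each $\tau\in\mathbb F_2^j$ put $A_\tau=A+\tau e_1^\top$.
2. For each $\tau$ choose $V_\tau\in\mathbb F_2^{h\times h}$, $C_\tau\in\mathbb F_2^{j\times h}$ and $N_\tau\in U^\perp$, and put
$$V'_\tau=V_\tau+c\,e_1e_1^\top+A_\tau^\top C_\tau+N_\tau. \tag{7}$$
3. Let $\mathbf a$ list the entries of all the $V_\tau$. Let $\mathbf b$ list the entries of $A$ and of all the $V'_\tau$. Write each bit $z$ as $(-1)^z$, and output $\mathbf x=(\mathbf a,\mathbf b)$ with label $y=(-1)^c$.

The data set consists of $l$ independent examples, and is produced in polynomial time. The dimension is $k=2Th^2+jh$, so

$$2h^3\le k\le5h^3,\qquad k^3\le h^{10}\le l^\eta,\qquad \ln l=O(\ln k).$$

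### D.2 The solvable case

**Claim D.1** *If $\Phi$ is solvable, there are $T^2$ signed monomials $\pm\prod_{p\in S}x_p$ whose sum, divided by $T$, equals $y$ on every possible example.*

**Proof:** Take $\xi$ from Lemma B.1. For $\tau=A\xi$ we have $A_\tau\xi=0$, because $\xi_1=1$. Also $\xi^\top N_\tau\xi=\xi\xi^\top\bullet N_\tau=0$. For this $\tau$, equation (7) therefore gives $\xi^\top(V_\tau+V'_\tau)\xi=c$. Expanding the indicator of $\tau=A\xi$ in characters, we obtain

$$y=\frac1T\sum_{\sigma,\tau\in\mathbb F_2^j}(-1)^{\sigma^\top\tau}\,(-1)^{\sigma^\top A\xi+\xi^\top(V_\tau+V'_\tau)\xi}.$$

For fixed $\sigma$ and $\tau$, the last exponent is the sum of a fixed set of input bits. □

The monomial $\prod_{p\in S}x_p$ is a function of $m=\sum_{p\in S}x_p$, which takes $|S|+1$ values. Let $\mathbf 1_S$ be the indicator vector of $S$. On the cube,

$$G(\mathbf x-i\mathbf 1_S)=e^{-(k+i^2|S|)/2}\,(e^m)^i,\qquad i=0,\dots,|S|.$$

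Since Vandermonde matrices are invertible, these Gaussians span all functions of $m$. The data are thus interpolated by a unit-width network with at most $T^2(k+1)\le k^2$ nodes. By Cramer's rule the logarithms of its coefficients are bounded above by a polynomial in $k$.

The steps $1_{m\ge r}$, where $r$ runs over the values of $m$, also span these functions. The inverse of their matrix of values takes successive differences, so its absolute row sums are at most 2. This gives the other three interpolants.

- With threshold units, a monomial needs at most $k+1$ coefficients, each of absolute value at most 2.
- Steep logistic units approximate the steps within $1/(4k+4)$ at all values of $m$. The matrix remains invertible, and the coefficients are at most 4 in absolute value.
- With ReLU units, each step equals $\frac12[(m-r+2)_+-(m-r)_+]$, which has amplitude at most $2k+1$.

In each case the full network has $O(T^2k)$ nodes and amplitude $O(Tk^2)$. Both are at most $k^3$ for large $h$.

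### D.3 The unsolvable case: mixing

**Claim D.2** *If $\Phi$ is not solvable, the distribution is $\gamma$-mixing with $\gamma=l^{-1/2}$.*

**Proof:** The family $V=(V_\tau)$ is uniform and independent of $(c,A,(C_\tau),(N_\tau))$. By (7) the same is true of $V'=(V'_\tau)$. In particular each of $\mathbf a$ and $\mathbf b$ is uniform given $c$.

Fix $c$. For a family $X=(X_\tau)$ of $h\times h$ matrices over $\mathbb F_2$, let $\chi_X(V)=(-1)^{\sum_\tau X_\tau\bullet V_\tau}$. These characters form an orthonormal basis of the functions of $\mathbf a$.

Solve (7) for $V_\tau$ and average over $C_\tau$ and $N_\tau$. Since $X_\tau\bullet(A_\tau^\top C_\tau)=(A_\tau X_\tau)\bullet C_\tau$, we find

$$\psi_X(\mathbf b):=E[\chi_X(V)\mid\mathbf b,c]=\pm\chi_X(V')\prod_\tau1\{X_\tau\in U,\ A_\tau X_\tau=0\},$$

where the sign depends only on $X$ and $c$. The functions $\psi_X$ are mutually orthogonal, because $V'$ is uniform and independent of $A$.

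Let $X\ne0$, and choose $\tau$ with $X_\tau\ne0$. If $X_\tau\notin U$, then $\psi_X=0$. Otherwise $X_\tau$ has rank greater than $R$, by Lemma B.1. The $j$ rows of $A_\tau$ are independent and uniform, so

$$\|\psi_X\|^2\le P(A_\tau X_\tau=0)=2^{-j\operatorname{rank}X_\tau}\le T^{-R}\le1/l.$$

Expanding any function $g(\mathbf a)$ in characters, we conclude that

$$\big\|E[g\mid\mathbf b,c]-Eg\big\|\le l^{-1/2}\|g\|.$$

The claim follows from the Cauchy–Schwarz inequality. □

### D.4 The unsolvable case: bounding the empirical risk

We use two published results.

**Theorem D.1 (Haussler [18])** *There is an absolute constant $C_0$ with the following property. Let a class of functions from a finite set into $[0,B]$ have pseudo-dimension at most $D$, where $B,D\ge1$, and let $0<\alpha<1$. For $l$ independent examples, except with probability at most $(C_0B/\alpha)^{C_0D}e^{-\alpha^2l/(C_0B)}$, every $g$ in the class satisfies*

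$$|\hat Eg-Eg|\le\alpha(1+\hat Eg+Eg).$$

The last inequality implies

$$\hat Eg\ge(1-2\alpha)Eg-\alpha. \tag{8}$$

**Theorem D.2 (Warren [33]; see [16])** *A list of $m\ge p$ real polynomials of degree at most $d$ in $p$ variables takes at most $(8edm/p)^p$ sign patterns in $\{-1,0,1\}^m$.*

*Proof of (a).* Put $n=\lfloor l^{1/2-\eta}\rfloor$, $\epsilon=1/(28k)$, $K=\sqrt n/\epsilon$ and $\alpha=1/(6k)$. Then $\gamma n\le k^{-3}\le\epsilon^2$. By Lemma C.1, each of the functions

$$\min\{(y-f(\mathbf x))^2,(K+1)^2\},\qquad f\in\Sigma_n,$$

has expectation at least $1-1/(2k)$. These functions are bounded by $B=O(nk^2)$.

Whether one of them exceeds a given level at a given example is decided by the sign of one polynomial, of degree at most $2k$, in the $2nk$ parameters of $f$. Theorem D.2 therefore bounds their pseudo-dimension by $D=O(nk\ln k)$.

Since $l\ge n^2k^6$, we have

$$\alpha^2l/B=\Omega(nk^2),\qquad D\ln(C_0B/\alpha)=O(nk\ln^2k).$$

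So the exceptional probability in Theorem D.1 tends to zero as $h$ grows. Outside the exceptional event, (8) gives for all $f\in\Sigma_n$

$$I_{\rm emp}[f]\ge1-\frac1{2k}-3\alpha=1-\frac1k.$$

*Proof of (b).* The vector $\mathbf a$ takes $2^{Th^2}\ge n$ values, so Lemma C.2 applies. The functions $4n\,1\{yf(\mathbf x)\le0\}$, for $f\in\Sigma_n$, have expectation at least 1 and obey the same bounds on $B$ and $D$. By (8), with probability tending to 1, all their empirical means are at least $1/2$. Each $f$ then misclassifies at least $l/(8n)\ge\sqrt l$ examples.

*Proof of (c).* At most $2^{k^2+1}$ subsets of the cube are halfspaces. For each of them, Hoeffding's inequality gives $|\hat E[y1_J]-E[y1_J]|\le2k/\sqrt l$ except with probability $2e^{-2k^2}$. By Lemma C.3, with probability tending to 1,

$$|\hat E[y1_J]|\le3k/\sqrt l\quad\text{for all halfspaces }J,$$

including the whole cube.

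A monotone unit with $|g|\le1$ on the cube equals $-1+\int_{-1}^11\{g>r\}\,dr$ there, and each set $\{g>r\}$ is a halfspace. Thus $|\hat E[yg]|\le9k/\sqrt l$. If $f$ has amplitude at most $l^{1/2-\eta}$, it follows that

$$I_{\rm emp}[f]\ge1-2\hat E[yf]\ge1-18k\,l^{-\eta}\ge1-1/k.$$

For large $h$ the three conclusions hold together with probability at least $0.99$. Theorem 4.1 is proved. □

### D.5 Proof of Corollary 4.2

Given $C$, choose $\eta$ with $(2C+1)\eta<1/C$, and apply Theorem 4.1. With $s=k^3$ we have $sk\le l^{2\eta}$, so $(sk)^Cl^{1/2-1/C}=o(l^{1/2-\eta})$.

Run an algorithm of type 1 or 3 on $D_l$, stopping it at its time bound. Accept if its output has size, or respectively amplitude, within the bound of Theorem 4.1, and if its empirical risk, computed within $1/(4k)$, is below $1-3/(2k)$. The amplitude is easy to estimate from above, because a monotone unit takes its extreme values where its affine argument does.

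A solvable system is accepted with probability at least $2/3$, and an unsolvable one with probability at most $0.01$. Hence NP $\subseteq$ BPP.

A learner of type 2, run on the uniform distribution over the data, outputs at most $(sk)^C$ nodes, which is also $o(l^{1/2-\eta})$ when $\eta$ is small. Its expected risk is its empirical risk on $D_l$, so the same test applies. □

## E Proof of Theorem 4.3

Given a family of three-element subsets of $\{1,\dots,k\}$, it is NP-complete to decide whether the points can be colored $\pm1$ with no monochromatic triple [26]. We may assume that $k$ is large. Let $W$ consist of the coordinate vectors and the indicator vectors of the triples, so that $|W|\le k^3$. A coloring $\sigma$ is proper exactly when $|\sigma\cdot\mathbf w|=1$ for all $\mathbf w\in W$.

Put $\rho=k^{-4}$. For $\mathbf w\in W$ and $m\in\{0,\pm1,\pm2\}$, take the example

$$\mathbf x=m\rho\,\mathbf w,\qquad y=e^{-1/2-|\mathbf x|^2/2}\cosh(m\rho/\sqrt k).$$

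If $\sigma$ is proper, these data are interpolated by $\frac12G(\mathbf x-\sigma/\sqrt k)+\frac12G(\mathbf x+\sigma/\sqrt k)$, which lies in $H_2$.

Conversely, suppose that $f=\lambda*G\in\mathcal F$ has empirical risk below $k^{-52}$. There are at most $5k^3$ examples, so every residual is at most $k^{-24}=\rho^6$. Put $d\nu=e^{-|\mathbf t|^2/2}d\lambda$. For $\mathbf w\in W$, consider the two functions of $r$

$$e^{r^2|\mathbf w|^2/2}f(r\mathbf w)=\int e^{r\,\mathbf t\cdot\mathbf w}\,d\nu(\mathbf t)\qquad\text{and}\qquad e^{-1/2}\cosh(r/\sqrt k).$$

Their first six derivatives on $[-1,1]$ are bounded by an absolute constant, and they differ by $O(\rho^6)$ at $r=0,\pm\rho,\pm2\rho$. Central differences give

$$\int(\mathbf t\cdot\mathbf w)^i\,d\nu=e^{-1/2}k^{-i/2}+O(\rho^2),\qquad i=0,2,4. \tag{9}$$

Summing over the coordinate vectors, we find

$$\int(1+|\mathbf t|^2)e^{-|\mathbf t|^2/2}\,d\lambda=2e^{-1/2}+O(k\rho^2).$$

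The integrand lies in $[0,2e^{-1/2}]$. So the positive part of $\lambda$ has mass at least $1-O(k\rho^2)$, and its negative part has mass $O(k\rho^2)$.

Now let

$$\Psi(\mathbf t)=\sum_{\mathbf w\in W}\big(k(\mathbf t\cdot\mathbf w)^2-1\big)^2.$$

By (9), $\int\Psi\,d\nu=O(k^5\rho^2)$. Since $\Psi(\mathbf t)e^{-|\mathbf t|^2/2}=O(k^5)$ uniformly, it follows that $\int\Psi\,d\nu^+=O(k^6\rho^2)=O(k^{-2})$. By (9) with $i=0$, the mass of $\nu^+$ is at least $1/2$. Hence $\Psi(\mathbf t)=O(k^{-2})$ for some $\mathbf t$. All coordinates of $\sqrt k\,\mathbf t$, and all its sums over triples, are then within $O(1/k)$ of $\pm1$. The signs of $\mathbf t$ form a proper coloring, which proves the first assertion.

For the second, let the input be uniform on the points above, and give the learner random labels $\pm1$ whose conditional means are the numbers $y$. Such examples can be generated with negligible error in polynomial time. Take polynomially many, so that $k^Cl^{-1/C}\le k^{-53}$. If a proper coloring exists, the learner returns with probability close to $2/3$ or more an element of $H$ with risk at most $k^{-53}$ on the data above. If none exists, every element of $H$ has risk at least $k^{-52}$ on those data. Evaluating the output decides the coloring problem. □

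## References

[1] M. Aizerman, E. Braverman and L. Rozonoer. Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control*, 25, 1964.

[2] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74, 2008.

[3] B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[4] P. Bartlett and S. Ben-David. Hardness results for neural network approximation problems. *Theoret. Comput. Sci.*, 284, 2002.

[5] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5, 1992.

[6] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.

[7] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.*, 119, 1996.

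[8] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

[11] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[12] S. Garg, C. Gentry, A. Sahai and B. Waters. Witness encryption and its applications. *STOC*, 2013.

[13] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[14] S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

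[15] H. Goldberg and V. Kabanets. Witness encryption and NP-hardness of learning. *CCC*, 2025.

[16] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[17] V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. Preprint.

[18] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

[19] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[20] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

[21] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.*, 77, 2011.

[22] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *FOCS*, 2014.

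[23] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75, 2009.

[24] C. Koch, C. Strassle and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. *FOCS*, 2024.

[25] R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. *NIPS*, 2014.

[26] L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[27] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

[28] C. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.*, 2, 1986.

[29] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[30] P. Niyogi and F. Girosi. On the relationship between generalization error, hypothesis complexity, and sample complexity for radial basis functions. A.I. Memo 1467, MIT, 1994.

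[31] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40, 1993.

[32] V. Vu. On the infeasibility of training neural networks with small mean-squared error. *IEEE Trans. Inform. Theory*, 44, 1998.

[33] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
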